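# Safe Bayesian Optimization through Curved Isometric Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe optimization of high-dimensional controllers can be run in a learned latent space, with isometry of the decoder used to justify the latent safety probabilities. The existing guarantee requires straight-line distances to be preserved, which forces the decoder to be affine. Isometric autoencoders are trained only to preserve lengths of curves, so they may bend. We ask whether probabilistic safety survives a small amount of bending, and show that for half-integer Matérn priors the answer depends on the latent dimension $d$. For $d\le4$, bending of size $\kappa$ changes the safety probabilities by $O(\kappa^2)$, uniformly over inputs, times and adaptive sampling rules. For $d\ge6$, any nonzero bending allows a rule confined to a small trust region to drive the latent mean at a distant input to infinity. For smoothness at least $3/2$, such a rule can pass the safety test at every step and then sample an input that the initial data show to be unsafe. The case $d=5$ remains open.

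## 1 Introduction

HdSafeBO, proposed by Wei et al. [1], fits a Gaussian process (GP) with a stationary kernel in a latent space. It evaluates only inputs whose posterior probability of being safe is at least $\alpha$. Their Proposition 4.3 transfers this guarantee to the original space when the decoder $\phi$ satisfies $|\phi(z)-\phi(z')|=|z-z'|$.

On a convex domain, such a map preserves midpoints and is therefore affine. The neural stimulation experiments in [1] instead use an isometrically regularized autoencoder [2]. Up to scale, its training target is $J^\top J=I$, where $J$ is the Jacobian of $\phi$. A sheet rolled into a cylinder meets this target exactly, but its chords become shorter. Thus even a perfectly trained decoder can leave the latent kernel slightly wrong.

In this paper, we determine whether adaptive sampling can amplify this error, in every latent dimension except five. The error stays bounded for $d\le4$ and can grow polynomially for $d\ge6$. The failure is caused by adaptivity, since fixed designs remain calibrated at each input in every dimension. We also bound the growth rate, which gives a correction to the confidence scalar that restores the guarantee.

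## 2 Related Work

### 2.1 Safe Bayesian Optimization

SafeOpt [3] and its successors identify safe inputs through GP confidence bounds. Fiedler et al. [4] show that heuristic bounds can cause safety violations. Capone et al. [5] allow unknown hyperparameters by using a larger, data-dependent multiplier.

Lattimore [6] and Hu and Simchi-Levi [7] prove that adaptive designs can force wide confidence intervals for a fixed function in a reproducing kernel Hilbert space (RKHS). The idea of steering an estimate through the choice of queries comes from this line of work. Their rules exploit the observation noise and use specially constructed kernels. Under a correct Bayesian prior, no rule affects calibration, so our construction has to exploit the geometric error itself.

### 2.2 Gaussian Processes with Misspecified Kernels

For fixed designs, prediction with a nearly correct covariance is nearly optimal in every dimension [8–10]. For adaptive designs, the classical tool is merging of posteriors under equivalent priors [11].

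Bending perturbs a Matérn kernel at the same order as a change of length-scale. Matérn priors with different length-scales can be equivalent for $d\le3$ [12], but are singular for $d\ge5$ [13] and, in the Whittle–Matérn model, for $d=4$ [14]. Our positive result includes $d=4$, where that tool is unavailable. Our negative result shows that the fixed-design theory does not extend to adaptive sampling for $d\ge6$.

Standard error estimates for functions outside the RKHS depend on the mesh ratio of the design [15, 16]. We need an estimate for all designs. Its proof adapts the stopping-cube dichotomy that Bourgain used for harmonic measure [17]. We also add one coordinate to make a fractional operator local, in the spirit of Caffarelli and Silvestre [18].

## 3 Problem Formulation

Fix $\nu\in\{\frac12,\frac32,\frac52,\dots\}$. Let $M(r)\propto r^\nu K_\nu(r)$ be the Matérn function with $M(0)=1$.

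**Assumption 3.1.** The safety function $g$ is a centred GP on $\mathbb R^D$ with covariance $M(|x-x'|)$. Observations carry independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

**Assumption 3.2.** The latent domain $\mathcal Z\subset\mathbb R^d$ is compact and convex with nonempty interior. The decoder $\phi$ is $C^\infty$ on the closed unit neighbourhood $\mathcal Z'$ of $\mathcal Z$, and satisfies $J^\top J=I$ there. Its *bending*
$$\kappa=\max_{2\le i\le 2\nu+d+4}\ \sup_{\mathcal Z'}\|D^i\phi\|$$
is at most a small constant $\kappa_0$.

Both assumptions hold throughout. Unless stated otherwise, $\kappa_0$ and the constants $C$ depend only on $d,\nu,\sigma$ and an upper bound for the diameter of $\mathcal Z$. They do not depend on $D$. We take $\kappa_0$ nonincreasing in $d$, so the assumptions pass to affine sections of $\mathcal Z$.

We write $g(z)$ for $g(\phi(z))$. The true kernel and the latent kernel are
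$$k(z,z')=M(|\phi(z)-\phi(z')|),\qquad \tilde k(z,z')=M(|z-z'|).$$
Let $\mathcal F_t$ contain the first $t$ observations and any independent randomness, such as an independent objective function. A *sampling rule* chooses an $\mathcal F_t$-measurable query $z_{t+1}\in\mathcal Z$.

Let $\mu_t,\sigma_t$ and $\tilde\mu_t,\tilde\sigma_t$ be the posterior means and standard deviations computed from the two kernels. With $\Phi$ the standard normal distribution function, the true and reported safety probabilities are
$$p_t(z)=\Pr(g(z)\ge0\mid\mathcal F_t)=\Phi\Big(\frac{\mu_t(z)}{\sigma_t(z)}\Big),\qquad \tilde p_t(z)=\Phi\Big(\frac{\tilde\mu_t(z)}{\tilde\sigma_t(z)}\Big).$$
A point is *certified* if $\tilde p_t(z)\ge\alpha$. This is the test $\tilde\mu_t+\beta\tilde\sigma_t\ge0$ of [1], with $\alpha=\Phi(-\beta)$. We measure the error of the latent mean by
$$B_t=\sup_{z\in\mathcal Z}\frac{|\mu_t(z)-\tilde\mu_t(z)|}{\tilde\sigma_t(z)}.$$

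## 4 Probabilistic Safety under a Curved Decoder

All proofs are in Appendix A.

### 4.1 Safety identification with fixed designs

The baseline follows from a comparison of the two kernels and the classical argument of [8].

**Proposition 4.1.** *For every $d$ and every design, $|\sigma_t/\tilde\sigma_t-1|\le C\kappa^2$ and $|p_t-\tilde p_t|\le B_t+C\kappa^2$. If the queries are fixed in advance, then $\mathbb E|p_t(z)-\tilde p_t(z)|\le C\kappa^2$ for every $t$ and $z$.*

### 4.2 Safety identification with adaptive designs

Write $\tilde\mu_t(x)=\sum_iw_iy_i$, where the $y_i$ are the observations. Let $\lambda_x=\delta_x-\sum_iw_i\delta_{z_i}$ be the associated error functional. Put
$$m=\nu+\frac d2,\qquad n=\lceil m\rceil,\qquad \|b\|_h=\max_{|a|\le n}h^{|a|}\|\partial^ab\|_\infty\quad(0<h\le1).$$
The usual RKHS estimate gives $|\lambda_x(b)|\le Ch^{-m}\|b\|_h\tilde\sigma_t(x)$. We improve the exponent without any condition on the design.

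**Proposition 4.2.** *For even $d$ there is $\varepsilon=\varepsilon(d,\nu)>0$ such that, for every design in $\mathcal Z$, every $x\in\mathcal Z$, every smooth $b$ and every $0<h\le1$,*
$$|\lambda_x(b)|\le Ch^{-m+\varepsilon}\|b\|_h\,\tilde\sigma_t(x).$$

This gain is what allows the next theorem to include $d=4$.

**Theorem 4.3.** *The following hold for every sampling rule.*

*(i) If $d\le4$, then $\mathbb E\sup_tB_t\le C\kappa^2$, and hence*
$$\mathbb E\sup_{t\ge0}\sup_{z\in\mathcal Z}|p_t(z)-\tilde p_t(z)|\le C\kappa^2.$$

*(ii) If $d\ge5$ and $\gamma>\frac{d-4}{2(2\nu+d)}$, then $\mathbb E\sup_{t\ge1}t^{-\gamma}B_t\le C_\gamma\kappa^2$.*

For $d\le4$, a rule that queries only certified points is therefore safe with probability at least $\alpha-C\kappa^2$ at every step, including steps chosen by a stopping time.

For $d\ge5$, replace $\beta$ by $\beta-C_\gamma\kappa^2t^\gamma/\delta$. By Markov's inequality, with probability at least $1-\delta$, every point that ever passes the modified test has $p_t\ge\alpha-C\kappa^2$ at that time.

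### 4.3 Failure under local search

Some polynomial correction is necessary from dimension six onward.

**Theorem 4.4.** *Let $d\ge6$ be even. Let $V,U\subset\mathcal Z$ be disjoint open balls, with $\phi$ not affine on $V$. Fix any finite initial design and any*
$$0<\gamma<\frac{d-5}{2(2\nu+d-1)}.$$
*For each large $T$ there are a deterministic point $x_T\in U$ and a rule that makes all further queries in $V$, in two batches, and stops at a time $\tau\le T$, such that*
$$\Pr\big(\tilde\mu_\tau(x_T)\ge T^\gamma\big)\to1\qquad(T\to\infty).$$

Since $g(x_T)$ is standard normal, this growth is entirely an error of the latent model. For odd $d\ge7$, the theorem can be applied within a hyperplane section.

> **Algorithm 1: the rule in Theorem 4.4**
>
> **Input:** a thin slab of lattice sites in $V$ with mesh $h$, nearby candidates $z_p$, a target $x$, and repetition counts $N_1,N_2$.
>
> 1. Query every lattice site $N_1$ times.
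> 2. For each candidate, compute the bias $b_p=\mu(z_p)-\tilde\mu(z_p)$ and the latent posterior covariance $\ell_p$ between $z_p$ and $x$.
> 3. Query every candidate with $\ell_pb_p>0$ exactly $N_2$ times.

Informally, the latent model reads these data as an averaged normal derivative of order $q=\nu+(d-1)/2$. Bending gives each candidate a bias of about $h^{\nu+2}$, with a random sign. Line 3 removes the cancellation between signs, leaving an error of about $h^{\nu+2-q}=h^{-(d-5)/2}$.

The safety test does not prevent this rule from running.

**Corollary 4.5.** *Let $d\ge6$ and $\nu\ge3/2$, and suppose $\phi$ is not affine on $\mathcal Z$. There is $c_0>0$ such that, for all $\alpha,\delta\in(0,1)$, there exist:*

- *an initial design, and an event $A$ determined by its observations, with $\Pr(A)\ge c_0$;*
- *a rule making a bounded number of further queries, each certified when it is made.*

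*Given $A$, with probability at least $1-\delta$, the last query is unsafe and its true posterior safety probability is at most $\delta$.*

## 5 Examples

**Cylindrical decoder.** For large $r$, the map
$$\phi(z)=(r\sin(z_1/r),\ r\cos(z_1/r),\ z_2,\dots,z_d)$$
satisfies Assumption 3.2 with $\kappa=1/r$. It costs $O(r^{-2})$ in safety probability for $d\le4$. For $d\ge6$, the guarantee fails however large $r$ is.

**Growth rates.** For $\nu=5/2$, the worst-case growth exponent of $B_t$ lies in the following ranges.

| Latent dimension | Lower bound | Upper bound |
|---|---|---|
| $d\le4$ | $0$ | $0$ (bounded) |
| $d=5$ | $0$ | $1/20$ |
| $d=6$ (digit task of [1]) | $1/20$ | $1/11$ |
| $d=16$ (stimulation task of [1]) | $11/40=0.275$ | $2/7\approx0.286$ |

**Wrong length-scale.** The proofs of Theorems 4.3 and 4.4 use the decoder only through Lemma A.1. That lemma also holds for $k=l^{2\nu}M(|z-z'|/l)$ with $l\ne1$ close to $1$. Here $|l-1|$ replaces $\kappa^2$, and the function $H_p(v)$ is a nonzero multiple of $|v|^{2\nu+2}$. Both theorems therefore apply to this classical misspecification as well.

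## 6 Conclusion

For slightly curved decoders, preserving lengths is enough for probabilistic safety, up to $O(\kappa^2)$, in latent dimension at most four. It is not enough in dimension six or more. There one can correct the confidence scalar as in Section 4.2, or remove the error by evaluating the kernel on decoded inputs.

**Limitations.** We do not settle $d=5$, and the exponents for $d\ge6$ do not match. We assume a fixed half-integer Matérn kernel and small, smooth bending. Algorithm 1 is adversarial and uses the true posterior. It rules out a guarantee for arbitrary acquisition rules, but does not show that Thompson sampling, or the experiments in [1], suffer this failure. The lower bound is asymptotic and may require very large budgets.

## A Theoretical Analysis

We use the following standard facts. On $\mathbb R^N$, the Fourier transform of $M(|\cdot|)$ is proportional to $(1+|\xi|^2)^{-\nu-N/2}$. Its RKHS $\mathcal H_N$ is therefore $H^{\nu+N/2}(\mathbb R^N)$, with a multiple of the Bessel potential norm. Moreover,
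$$M''+\frac{1-2\nu}{r}M'=M,\qquad M(r)=M_0(r^2)+r^{2\nu}M_1(r^2),\tag{1}$$
where $M_0,M_1$ are entire and $\omega=M_1(0)\ne0$. Interpolation between $L^2$ and $H^n$ gives
$$\|b\|_{\mathcal H_d}\le C\,\mathrm{vol}(\operatorname{supp}b)^{1/2}h^{-m}\|b\|_h.\tag{2}$$
For finitely supported signed measures, write $k(\lambda,\lambda')=\iint k\,d\lambda\,d\lambda'$.

Given a design and a point $x$, put $W=\sigma^{-2}\sum_i\delta_{z_i}$ and $u=\int M(|\cdot-z|)\,d\lambda_x(z)$. The normal equations say that $u(z_i)=\sigma^2w_i$. Hence, for $N\ge d$ and $v\in\mathcal H_N$,
$$\langle u,v\rangle_{\mathcal H_N}=\lambda_x(v)=v(x)-\int uv\,dW,\qquad \|u\|_{\mathcal H_N}^2+\int u^2dW=\tilde\sigma_t^2(x).\tag{3}$$

### A.1 Proof of Proposition 4.1

We first describe the kernel error $R=k-\tilde k$.

**Lemma A.1.** *For sufficiently small $\kappa_0$, the following hold.*

*(a) On $\mathcal Z\times\mathcal Z$ we have $R=\sum_{j\ge0}R_j$. Each $R_j$ is smooth, is supported in $\{(z,z')\in\mathcal Z'\times\mathcal Z':|z-z'|\le C2^{-j}\}$, and satisfies*
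$$|\partial^aR_j|\le C\kappa^2\,2^{-j(2\nu+2-|a|)}\qquad(|a|\le2n+1).$$

*(b) For finitely supported measures on $\mathcal Z$,*
$$|R(\lambda,\lambda')|\le C\kappa^2\,\tilde k(\lambda,\lambda)^{1/2}\tilde k(\lambda',\lambda')^{1/2},\qquad C\kappa^2\le\tfrac12.$$

*(c) Uniformly in $p\in\mathcal Z$, the function $v\mapsto R(p+v,p)$ is a polynomial of degree at most $2\nu+2$ plus $H_p(v)+O(|v|^{2\nu+3})$, where*
$$H_p(v)=-\frac{\nu\omega}{12}|v|^{2\nu-2}\,|D^2\phi(p)[v,v]|^2.$$
*Derivatives of $k$ and $\tilde k$ of any order $i$ are bounded by $C_{i,\phi}|z-z'|^{-i}$.*

*Proof.* Let $v=z-z'$. Then $\phi(z)-\phi(z')=\int_0^1J(z'+sv)v\,ds$, and the integrand has constant length $|v|$. Consequently $|\phi(z)-\phi(z')|^2=|v|^2-P$, where
$$P=\frac12\int_0^1\!\!\int_0^1\Big|\int_{s'}^sD^2\phi(z'+rv)[v,v]\,dr\Big|^2ds\,ds'=\frac1{12}|D^2\phi(z')[v,v]|^2+O(|v|^5).$$
This is a quartic form in $v$ whose coefficients are smooth in $(z,z')$, with $C^{2n+1}$ norms at most $C\kappa^2$. In particular, $0\le P\le|v|^2/2$.

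With $G(s)=s^\nu M_1(s)$, equation (1) gives
$$R=-P\int_0^1(M_0'+G')(|v|^2-rP)\,dr.$$
For $|a|\le2n+1$, the $M_0'$ term is smooth with derivatives at most $C\kappa^2$. The $G'$ term has derivatives at most $C\kappa^2|v|^{2\nu+2-|a|}$, and equals $-\nu\omega|v|^{2\nu-2}P\,(1+O(|v|^2))$. The derivative bounds hold at all orders with constants depending on $\phi$. This proves (c).

For (a), split the $G'$ term by a smooth dyadic partition of unity in $|v|$, and put the $M_0'$ term into $R_0$. Then multiply by cutoffs in $z$ and $z'$ that equal one on $\mathcal Z$.

By Schur's test applied to its derivatives, $R_j$ maps $H^{-i}$ to $H^i$ with norm at most $C\kappa^22^{-j(2m+2-2i)}$ for $i=0$ and $i=n$. Interpolation gives $C\kappa^24^{-j}$ for $i=m$. Since $\tilde k(\lambda,\lambda)$ is a multiple of $\|\lambda\|^2_{H^{-m}}$, summing over $j$ proves (b). ∎

*Proof of Proposition 4.1.* By (b), the true and latent variances of any linear combination of function values and noise terms have ratio $1\pm C\kappa^2$. Posterior variances are minima of such variances, so they obey the same comparison. In particular:

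> **(V)** For a fixed design, true and latent covariance matrices, whether prior or posterior, are within a factor of two in the semidefinite order.

Since $\sup_s|\Phi(as)-\Phi(s)|\le C|a-1|$ for $a\in[\frac12,2]$, we obtain
$$|p_t-\tilde p_t|\le|\mu_t-\tilde\mu_t|/\tilde\sigma_t+C\kappa^2.$$

For a fixed design, let $b=\mu_t(z)-\tilde\mu_t(z)$ and $r=g(z)-\tilde\mu_t(z)$. The covariance of $b$ and $r$ is $\mathbb Eb^2$ under the true prior and zero under the latent prior. By (b) and (V),
$$\mathbb Eb^2\le C\kappa^2(\mathbb Eb^2)^{1/2}\tilde\sigma_t(z),$$
which proves the last claim. ∎

### A.2 Proof of Proposition 4.2

Regard $\mathbb R^d$ as a hyperplane in $\mathbb R^{d+1}$. Since $d$ is even, $n=\nu+(d+1)/2$. The inner product of $\mathcal H_{d+1}$ is therefore local: it equals $\sum_{|a|\le n}c_a\int\partial^au\,\partial^av$ with all $c_a>0$. By (3), the energy measure
$$e=\sum_{|a|\le n}c_a|\partial^au|^2\,dy+u^2\,dW$$
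has total mass $\tilde\sigma_t^2(x)$.

For a half-open cube $Q\subset\mathbb R^d$ of side $l$, let $\hat Q=Q\times[-l/2,l/2)$, and let $rQ$ denote its concentric dilate. Divide $Q$ into $L^d$ equal children.

**Lemma A.2.** *There is a multiple $L=L(d,\nu)$ of $3$ with the following property. If $l\le1$, $x\notin Q$, and every child $Q'$ satisfies $l^{2\nu}W(5Q')\ge1$, then*
$$\sum_{Q'\subset\frac13Q}e(\hat Q')\le\tfrac14\,3^{-d}e(\hat Q).$$

*Proof.* Otherwise, take counterexamples with $L\to\infty$. Rescale $\hat Q$ to the unit box $\Omega$, multiplying $u$ by $l^{-\nu}$ and $W$ by $l^{2\nu}$. Normalize the resulting function $U$ to have energy one in $\Omega$. By (3),
$$\sum_{|a|\le n}c_al^{2(n-|a|)}\int\partial^aU\,\partial^av+\int Uv\,dW=0\tag{4}$$
for every $v\in H^n$ supported in the interior of $\Omega$. The hypothesis gives
$$\sum_{Q':\,5Q'\subset Q}\ \inf_{5Q'}U^2\le5^d.\tag{5}$$

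By the Poincaré inequality, there are polynomials $P_L$ of degree less than $n$ such that $U-P_L$ is bounded in $H^n(\Omega)$, and hence uniformly. By (5), $P_L$ is bounded on a $C/L$-dense subset of $Q$. Its restriction $P_L(\cdot,0)$ to the hyperplane therefore has bounded coefficients.

Thus $F=U-P_L+P_L(\cdot,0)$ is bounded in $H^n(\Omega)$. It agrees with $U$ on the hyperplane and has the same derivatives of order $n$. Along a subsequence, $F\to F_\infty$ weakly in $H^n$, strongly in $H^{n-1}$, and uniformly. Dividing (5) by $L^d$ and taking limits shows that $F_\infty=0$ on the hyperplane.

Let $\chi\ge0$ be a cutoff supported inside $\Omega$ and equal to one on its middle third. Test (4) with $v=\chi(F-F_\infty)$, which equals $\chi U$ on the hyperplane. The terms with $|a|<n$ tend to zero because $v\to0$ in $H^{n-1}$. The product rule and weak convergence then give
$$\sum_{|a|=n}c_a\int\chi|\partial^a(F-F_\infty)|^2+\int\chi U^2dW\to0.$$

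For $|a|<n$, the functions $l^{n-|a|}\partial^aU$ are bounded in $H^1(\Omega)$, so a further subsequence converges in $L^2$. On the middle third, the density of the energy thus converges in $L^1$, and its atomic part tends to zero. The energy of a slab of thickness $1/L$ there tends to zero, a contradiction. ∎

*Proof of Proposition 4.2.* Decreasing $h$ by a bounded factor, assume $h=L^{-2j}$ for an integer $j$. Call an $L$-adic cube *heavy* if $W(5Q)\ge h^{-\nu}$. Parents of heavy cubes are heavy. Define
$$S_i=\sum_{Q\text{ heavy, of side }L^{-i}}\big(|Q|\,e(\hat Q)\big)^{1/2}.$$
By Cauchy–Schwarz, $S_0\le C\tilde\sigma_t(x)$ and $S_{i+1}\le S_i$.

Let $i<j$, and let $Q$ be a heavy cube of side $L^{-i}$ that does not contain $x$. We compare the total contribution of its heavy children with its own contribution.

- If some child is not heavy, Cauchy–Schwarz bounds the ratio by $(1-L^{-d})^{1/2}$.
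- If all children are heavy, Lemma A.2 applies because $L^{-i}\ge h^{1/2}$. Treating the middle third separately bounds the ratio by $\frac123^{-d}+(1-3^{-d})^{1/2}$.

Both bounds are less than one. Including the cube that contains $x$, we get
$$S_{i+1}\le\theta S_i+L^{-id/2}\tilde\sigma_t(x)$$
for some $\theta<1$. Therefore $S_{2j}\le S_j\le Ch^{\varepsilon}\tilde\sigma_t(x)$ for some $\varepsilon>0$.

Take a smooth partition of unity $\chi_Q$, indexed by the cubes of side $h$, with $\chi_Q$ supported inside $3Q$. Extend $\chi_Qb$ to $\mathbb R^{d+1}$ using a cutoff of width $h$. The extension has $\mathcal H_{d+1}$ norm at most $Ch^{-\nu}\|b\|_h$. By (3) and locality,
$$|\lambda_x(\chi_Qb)|\le Ch^{-\nu}\|b\|_h\sum_{Q'\subset3Q}e(\hat Q')^{1/2},\tag{6}$$
where the cubes $Q'$ have side $h$. We sum over three classes of cubes.

1. If $W(3Q)\ge h^{-\nu}$, every $Q'$ in (6) is heavy. These cubes contribute at most $Ch^{-m}S_{2j}\|b\|_h$.
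2. At most $3^d$ cubes have $x\in3Q$. By (6), they contribute at most $Ch^{-m+d/2}\|b\|_h\tilde\sigma_t(x)$.
3. For the remaining cubes, $\lambda_x(\chi_Qb)=-\int u\chi_Qb\,dW$. Their masses $W(3Q)$ sum to at most $Ch^{-d-\nu}$. By Cauchy–Schwarz and (3), they contribute at most $Ch^{-m+\nu/2}\|b\|_\infty\tilde\sigma_t(x)$.

Adding these bounds, and decreasing $\varepsilon$ if necessary, proves the proposition. ∎

### A.3 Proof of Theorem 4.3

**An identity for the bias.** Write $\mu_t=\sum_ia_ik(\cdot,z_i)$, so that $y_i=\mu_t(z_i)+\sigma^2a_i$. Then
$$\lambda_x(\mu_t)=\mu_t(x)-\tilde\mu_t(x)+\sigma^2\sum_iw_ia_i.$$
Since $\lambda_x(\tilde k(\cdot,z_i))=\sigma^2w_i$, subtraction gives
$$\mu_t(x)-\tilde\mu_t(x)=\sum_{j\ge0}\lambda_x(b_{j,t}),\qquad b_{j,t}=\sum_ia_iR_j(\cdot,z_i).\tag{7}$$

**Each $b_{j,t}$ is a martingale in $t$.** Let $v\in\mathcal H_d$. By (V), the functional $\lambda(g)\mapsto\lambda(v)$ has norm at most $\sqrt2\|v\|_{\mathcal H_d}$ on the Gaussian space spanned by $g|_{\mathcal Z}$. Its Riesz representative $I(v)$ satisfies $\mathbb E[I(v)g(z)]=v(z)$ for $z\in\mathcal Z$.

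Define $b_j(z)=I(R_j(z,\cdot))$. This Gaussian field has a smooth version supported in $\mathcal Z'$. The Gaussian conditioning formula remains valid for adaptive queries, so
$$b_{j,t}=\mathbb E[b_j\mid\mathcal F_t].$$

Put $h=2^{-j}$. By Lemma A.1(a) and (2), the standard deviation of $\partial^ab_j(z)$ is at most $C\kappa^2h^{\nu+2-|a|}$ for $|a|\le n+1$. For $r>\max(d,2)$, Sobolev embedding on cubes of side $h$ gives
$$\|b_j\|_h^r\le C_rh^{-d}\sum_{|a|\le n+1}h^{r|a|}\int|\partial^ab_j|^r.$$
Take expectations with $r$ large, and apply the inequalities of Jensen and Doob. For every $\eta>0$, the variable $Y_j=\sup_t\|b_{j,t}\|_h$ satisfies
$$\mathbb EY_j\le C_\eta\kappa^22^{-j(\nu+2-\eta)}.\tag{8}$$

**Part (i).** By (2), (3) and (7), $\sup_tB_t\le C\sum_j2^{jm}Y_j$. For $d\le3$ we have $m<\nu+2$, so (8) bounds the expectation of this sum by $C\kappa^2$.

For $d=4$ we have $m=\nu+2$. Proposition 4.2 replaces $2^{jm}$ by $2^{j(m-\varepsilon)}$, and we take $\eta<\varepsilon$. Proposition 4.1 then gives the statement about probabilities.

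**Part (ii).** Taking $v=\tilde k(x,\cdot)$ in (3) gives $1\le\tilde\sigma_t(x)(1+t/\sigma^2)^{1/2}$. Also $\sum_i|w_i|\le\sqrt t\,\tilde\sigma_t(x)/\sigma$. Hence $|\lambda_x(b)|\le C\sqrt t\,\|b\|_\infty\tilde\sigma_t(x)$ for $t\ge1$.

We may assume $\gamma\le\frac12$. Then
$$B_t\le C\sum_j\min(2^{jm},\sqrt t)\,Y_j\le Ct^\gamma\sum_j2^{jm(1-2\gamma)}Y_j.$$
The hypothesis on $\gamma$ says exactly that $m(1-2\gamma)<\nu+2$, so (8) completes the proof. ∎

### A.4 Proof of Theorem 4.4

Put $q=\nu+(d-1)/2=n-1$, and let $X_0$ be the initial design. Choose the origin at a point of $V\setminus X_0$ where $D^2\phi\ne0$. Fix $r_0$ with $B(0,3r_0)\subset V\setminus X_0$. Shrink $U$ so that its closure avoids $X_0$.

Fix a small $\eta\in(0,1)$, let $h\to0$, and put $\rho=h^{1+\eta}$. In this proof, multiplicative constants may depend on everything except $h$. Constants in exponents written $O(\eta)$ do not depend on $\eta$.

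**The first batch.** Choose an integer $K$ with $\eta K\ge2q+4\nu+6$. The functions $|\zeta|^{2\nu}$ and $H_0(\zeta)$ are nonzero, even, and homogeneous of distinct odd degrees. They are therefore linearly independent modulo polynomials.

It follows that there are signed measures $\psi_1,\psi_2$ on a finite set $Z_0\subset\{|\zeta|<1,\ \zeta_d\ne0\}$ that annihilate polynomials of degree less than $K$ and satisfy
$$\psi_1(|\zeta|^{2\nu})=1,\qquad\psi_2(|\zeta|^{2\nu})=0,\qquad\psi_2(H_0)=1.$$
Choose $0<r_1\le r_0/2$ such that $\psi_2(H_p)\ge\frac12$ for $|p|\le r_1$. Define
$$\Gamma_0=\{p\in h\mathbb Z^{d-1}\times\{0\}:|p|\le r_1\},\qquad X_1=\Gamma_0+h\{0,\dots,q-1\}^d.$$

Query each site of $X_1$ exactly $N_1=\lceil h^{-2\nu}\rceil$ times. The number of queries so far is $t\le Ch^{-2q}$. Write $b=\mu_t-\tilde\mu_t$, which is a centred Gaussian field, and let $\tilde k_t$ be the latent posterior covariance.

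**Step 1: there is bias near every site.** We claim that, for each $p\in\Gamma_0$,
$$\max_{\zeta\in Z_0}\operatorname{sd}b(p+\rho\zeta)\ge c\rho^{2\nu+2}h^{-\nu}.\tag{9}$$

Let $Y$ be the finite difference of order $\nu+\frac12$ of the observed averages at $p,p+he_d,\dots$, with coefficient one at $p$. These sites lie in $X_1$ because $\nu+\frac12\le q-1$. By (V),
$$\operatorname{Var}Y\le C\int\min(1,h|\xi|)^{2\nu+1}|\xi|^{-2\nu-d}d\xi+\frac C{N_1}\le Ch^{2\nu}.$$

Put $F(z)=\mathbb E[b(z)Y]=\mathbb E[(g(z)-\tilde\mu_t(z))Y]$. The coefficients of $\tilde\mu_t$ in the functions $\tilde k(\cdot,z_i)$ have $\ell^1$ norm at most $\sqrt t\,|y|/\sigma^2$. Consequently
$$F=R(\cdot,p)+a\,\tilde k(\cdot,p)+F_0,$$
where $a$ is a scalar. The function $F_0$ is a combination of true and latent kernels centred at distance at least $h$ from $p$, with total coefficient mass at most $Ch^{-2q}$.

By Lemma A.1(c) and Taylor's theorem,
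$$\psi_i(F_0(p+\rho\,\cdot))=O(h^{-2q}(\rho/h)^K)=O(\rho^{2\nu+3}).$$
The same lemma and (1) now give
$$\begin{aligned}
\psi_1(F(p+\rho\,\cdot))&=a\rho^{2\nu}(\omega+O(\rho^2))+O(\rho^{2\nu+2}),\\
\psi_2(F(p+\rho\,\cdot))&=\rho^{2\nu+2}\big(\psi_2(H_p)+O(|a|)+O(\rho)\big).
\end{aligned}$$
Suppose $|F|\le c\rho^{2\nu+2}$ on $p+\rho Z_0$. The first equation forces $a=O(\rho^2)$. The second is then impossible for small $c$ and $h$. Since $|F(z)|\le\operatorname{sd}b(z)\operatorname{sd}Y$, this proves (9).

All these standard deviations are at most $\sqrt2$. Apply the pigeonhole principle to $\zeta$ and to their dyadic ranges. We obtain one $\zeta\in Z_0$, a set $\Gamma\subset\Gamma_0$ and a number $s$ such that the candidates $z_p=p+\rho\zeta$, $p\in\Gamma$, satisfy
$$|\Gamma|\ge\frac{ch^{1-d}}{\log(1/h)},\qquad s\le\operatorname{sd}b(z_p)\le2s,\qquad s\ge h^{\nu+2+O(\eta)}.\tag{10}$$

**Step 2: the candidates have small joint variance.** Let $\Sigma=(\tilde k_t(z_p,z_{p'}))_{p,p'\in\Gamma}$. We claim that
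$$\|\Sigma\|\le\Lambda:=Ch^{2\nu}\log(1/h).\tag{11}$$

Let $\theta$ be the error functional at $\rho\zeta$ of tensor Lagrange interpolation on $h\{0,\dots,q-1\}^d$. It has bounded coefficients and annihilates polynomials of degree less than $q$. Hence $|\hat\theta(\xi)|\le C\min(1,h|\xi|)^q$.

For a vector $v$, predict $\sum_pv_pg(z_p)$ by applying this interpolation to the observed site averages. Write $\xi=(\xi',\xi_d)$ and $\hat v(\xi')=\sum_pv_pe^{-ip\cdot\xi}$. The posterior variance is at most the mean square error of this predictor, so
$$v^\top\Sigma v\le C\int|\hat v(\xi')|^2\frac{\min(1,h|\xi|)^{2q}}{(1+|\xi|^2)^{q+1/2}}\,d\xi+\frac{C|v|^2}{N_1}.$$

The integral of the fraction over $\xi_d$ is at most $C\min\{h^{2q}\log(1/h),|\xi'|^{-2q}\}$. The function $|\hat v|^2$ has period $2\pi/h$ in each variable, and its integral over a period cell is $(2\pi/h)^{d-1}|v|^2$. The sum over cells converges because $2q>d-1$. Since $2q-(d-1)=2\nu$, this proves (11).

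**Step 3: the candidates influence a point of $U$.** We find a deterministic $x\in U$ such that the numbers $\ell_p=\tilde k_t(x,z_p)$ satisfy
$$\sum_p|\ell_p|\ge\epsilon\sqrt{|\Gamma|\Lambda},\qquad\epsilon=h^{C_1\eta},\tag{12}$$
with $C_1>0$ independent of $\eta$. Define
$$\lambda^*=(|\Gamma|\Lambda)^{-1/2}\sum_p\lambda_{z_p},\qquad\Psi=\int M(|\cdot-z|)\,d\lambda^*(z)\quad\text{on }\mathbb R^{d+1}.$$
On $\mathcal Z$ we have $\Psi=(|\Gamma|\Lambda)^{-1/2}\sum_p\tilde k_t(\cdot,z_p)$. By (3) and (11), $\|\Psi\|_{\mathcal H_{d+1}}\le1$. It suffices to show that $\varsigma=\sup_U|\Psi|$ is at least $h^{O(\eta)}$.

Let $f(z)=e^{z_d}\prod_{i=0}^{q-1}(z_d-ih)$, regarded as a function on $\mathbb R^{d+1}$. It vanishes on $X_1$ and satisfies $(1-\Delta)^nf=0$. At all candidates it takes the same value, of modulus at least $ch^{q+\eta}$.

Take a cutoff $\chi$ on $\mathbb R^{d+1}$ that equals one on $B(0,3r_0/2)$ and is supported in $B(0,2r_0)$. Let $E$ be the closed shell between these balls. Since $\chi f$ vanishes on $X_0\cup X_1$, equations (10) and (11) give
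$$\frac{ch^\eta}{\log(1/h)}\le|\lambda^*(\chi f)|=C\Big|\int\Psi\,(1-\Delta)^n(\chi f)\Big|\le C\sup_E|\Psi|.\tag{13}$$

To pass from $E$ to $U$, we use the two-constants theorem [19] in the following form. Let $\mathcal O\subset\mathbb C^N$ be a domain containing a ball of $\mathbb R^N$. If a holomorphic function is bounded by $1$ on $\mathcal O$ and by $\varsigma\le1$ on that ball, then it is bounded by $\varsigma^\vartheta$ on each compact subset of $\mathcal O$. The exponent $\vartheta>0$ depends only on these sets.

The measure $\lambda^*$ is supported in the fixed set $S=\bar B(0,r_0)\cup X_0\subset\mathbb R^d$. Choose a compact connected subset of $\mathbb R^{d+1}\setminus S$ containing $E$ and $\bar U$. Take a cutoff $\chi_S$ that equals one on $S$ and is supported away from this subset. For $z'$ in a small complex neighbourhood of the subset, the functions
$$z\mapsto\chi_S(z)\,M\Big(\sqrt{\textstyle\sum_i(z'_i-z_i)^2}\Big)$$
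are bounded in $\mathcal H_{d+1}$. Applying $\lambda^*$ shows that $\Psi$ extends holomorphically to this neighbourhood, with a bound independent of $h$.

Let $y$ denote the added coordinate. The two-constants theorem in $\mathbb C^d$ gives $|\Psi(\cdot,0)|\le C\varsigma^{\vartheta_1}$ on a complex ball about the centre of $U$. Near that centre, $\Psi$ is even in $y$, and (1) gives
$$\partial_y^2\Psi-\frac{2q}{y}\partial_y\Psi=(1-\Delta_z)\Psi.$$
Writing $\Psi=\sum_iy^{2i}\Psi_i(z)$, we obtain
$$(2i+2)(2i+1-2q)\Psi_{i+1}=(1-\Delta_z)\Psi_i.$$

Since $q$ is an integer, $|2i+1-2q|\ge(2i+1)/(2q+1)$. Cauchy's estimates therefore give, on a smaller ball,
$$|\Psi_i|\le\frac{C^i}{(2i)!}\,|(1-\Delta_z)^i\Psi_0|\le C^{i+1}\varsigma^{\vartheta_1}.$$
Thus $|\Psi|\le C\varsigma^{\vartheta_1}$ on a fixed ball of $\mathbb R^{d+1}$.

A second application of the two-constants theorem yields $\sup_E|\Psi|\le C\varsigma^{\vartheta_2}$. The sets involved were chosen independently of $\eta$, so $\vartheta_2$ does not depend on $\eta$. Together with (13), this proves (12).

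**Step 4: the second batch.** Write $b_p=b(z_p)$, $\mathbf b=(b_p)$ and $\ell=(\ell_p)$. Cauchy–Schwarz for the latent posterior and (11) give $|\ell|^2\le\Lambda$.

Let $\mathcal I=\{p:\ell_pb_p>0\}$. Query each candidate indexed by $\mathcal I$ exactly $N_2=\lfloor\sigma^2\epsilon^2/\Lambda\rfloor$ times. For small $\eta$ we have $N_2\to\infty$, so $u=N_2/\sigma^2$ satisfies $\epsilon^2/2\le u\Lambda\le\epsilon^2$.

The latent mean at $x$ changes by
$$\ell_{\mathcal I}^\top(\Sigma_{\mathcal I}+u^{-1}I)^{-1}\mathbf r,$$
where $\mathbf r$ lists the new site averages minus their previous latent means. Given $\mathcal F_t$, the vector $\mathbf r$ has mean $\mathbf b_{\mathcal I}$. By (V), its covariance is at most $2(\Sigma_{\mathcal I}+u^{-1}I)$. The conditional variance of the change is therefore at most twice the drop in latent variance at $x$, and so at most $2$.

Since $\|(\Sigma_{\mathcal I}+u^{-1}I)^{-1}-uI\|\le u^2\Lambda$, the conditional mean of the change is at least
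$$u\big(G-\epsilon^2\sqrt\Lambda\,|\mathbf b|\big),\qquad G=\sum_p(\ell_pb_p)_+.$$
By (10) and (12),
$$\mathbb EG\ge\frac{\epsilon s\sqrt{|\Gamma|\Lambda}}{\sqrt{2\pi}},\qquad\mathbb E\big[\epsilon^2\sqrt\Lambda\,|\mathbf b|\big]\le2\epsilon^2s\sqrt{|\Gamma|\Lambda}=o(\mathbb EG).$$

The vector $\mathbf b$ is the conditional mean of $(g(z_p)-\tilde\mu_t(z_p))_p$, so (V) gives $\operatorname{Cov}\mathbf b\preceq2\Sigma$. The Gaussian Poincaré inequality then gives $\operatorname{Var}G\le2\Lambda|\ell|^2\le2\Lambda^2$. On the other hand, for small $\eta$,
$$\frac{\mathbb EG}{\Lambda}\ge h^{\nu+2-q+O(\eta)}=h^{-(d-5)/2+O(\eta)}\to\infty.$$
Hence $G/\mathbb EG\to1$ in probability.

The previous mean $\tilde\mu_t(x)$ has variance at most $2$. With probability tending to one, therefore,
$$\tilde\mu_\tau(x)\ge\tfrac12u\,\mathbb EG\ge h^{-(d-5)/2+O(\eta)}.$$
The total number of queries is at most $Ch^{-2q}$. Take $h=(C/T)^{1/(2q)}$, with $\eta$ sufficiently small. Since $2q=2\nu+d-1$, the theorem follows. ∎

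### A.5 Proof of Corollary 4.5

Choose an interior point $z_+$ and a direction $v$ with $D^2\phi(z_+)[v,v]\ne0$. By restricting to a six-dimensional section through $z_+$ that contains this direction, we may assume $d=6$. Fix another interior point $z_-$.

**Initial data.** Query each of $z_\pm$ exactly $N_0$ times. Let $\bar y_\pm$ be the two averages, and put
$$A=\{\bar y_+>2,\ \bar y_-<-2\}.$$
The pair $(g(z_+),g(z_-))$ is nondegenerate, so $\Pr(A)$ has a positive limit as $N_0\to\infty$. Let $V$ and $U$ be the balls of radius $N_0^{-1/2}$ about $z_+$ and $z_-$.

Both $\sup_V|g-\bar y_+|$ and $\sup_U|g-\bar y_-|$ tend to zero in $L^2$. Apply Doob's inequality to their conditional expectations. Outside an event whose probability tends to zero uniformly over rules, $A$ implies
$$g<-1\text{ on }U,\qquad\mu_t<-1\text{ on }U,\qquad\mu_t>1\text{ on }V\qquad(t\ge2N_0).\tag{14}$$

**The rule.** Run the rule of Theorem 4.4, with $h$ small depending on $N_0$, and then query $x_T$. Order the first batch by always taking a remaining query of largest latent variance. This order is deterministic and does not affect the final posterior.

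Because $\nu\ge3/2$, we have $1-M(r)\le Cr^2$. If $j$ earlier queries lie within distance $r$ of $z$, predicting by their average gives
$$\tilde\sigma_t^2(z)\le C(r^2+1/j).\tag{15}$$
In particular, $\tilde\sigma_t\le CN_0^{-1/2}$ on $V\cup U$ for $t\ge2N_0$.

**The queries in $V$ are certified.** Fix $\gamma$ with
$$\frac1{2\nu+6}<\gamma<\frac1{2\nu+5}\le\frac18.$$
By Theorem 4.3(ii), $\sup_tt^{-\gamma}B_t$ has expectation bounded uniformly over rules.

Along the first batch, the latent standard deviations at the successive queries are nonincreasing. Among the first $i$ of these queries, some cube of side $i^{-1/8}$ contains at least $ci^{1/4}$. By (15), the standard deviation at the $i$-th query is at most
$$C\min(N_0^{-1/2},i^{-1/8})\le Ct^{-1/8},\qquad t=2N_0+i-1.$$
Hence $t^\gamma\tilde\sigma_t(z_{t+1})\le CN_0^{\gamma-1/8}$ throughout that batch.

In the second batch, every query is within distance $h$ of a site observed $N_1\ge h^{-2}$ times. Thus $\tilde\sigma_t(z_{t+1})\le Ch$, while $t\le C_{N_0}h^{-(2\nu+5)}$. It follows that $t^\gamma\tilde\sigma_t(z_{t+1})\to0$ uniformly as $h\to0$.

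Choose $N_0$ large and then $h$ small. Given $A$, with probability at least $1-\delta$, the following hold together: the inequalities (14), the conclusion of Theorem 4.4, and $B_t\tilde\sigma_t(z_{t+1})\le\frac12$ at every query of both batches.

On this event, each of those queries has $\tilde\mu_t\ge\frac12$ and $\tilde\sigma_t\le CN_0^{-1/2}$, so it is certified. The final query $x_T$ is certified by Theorem 4.4. By (14) and (V), it is unsafe, and its true safety probability is at most $\Phi(-c\sqrt{N_0})\le\delta$.

Finally, stop the rule whenever its next query would be uncertified. The stopped rule always obeys the safety test, and it is unchanged on the event above. ∎
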